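\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\val}{val}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\calA}{\mathcal A}
\newcommand{\calD}{\mathcal D}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calK}{\mathcal K}
\newcommand{\calN}{\mathcal N}
\newcommand{\calP}{\mathcal P}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calR}{\mathcal R}
\newcommand{\calS}{\mathcal S}
\newcommand{\calW}{\mathcal W}
\newcommand{\pop}{\mathsf{pop}}
\newcommand{\wait}{\mathsf{wait}}
\let\leq\leqslant
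\let\geq\geqslant

\title{On the stabilizability regions of polyhedral convex processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known tests for stabilizability and null-controllability of a convex process are spectral, and they need a domain condition. We determine what can happen without such a condition. We construct a polyhedral convex process on $\R^{11}$ that depends affinely on two parameters $\theta$ and $\tau$. For every coanalytic set $C\subseteq[0,1]$ there is a $\tau$ such that the process is null-controllable when $\theta\in C$ and is not even stabilizable when $\theta\notin C$. Conversely, the null-controllability region of such a family is always coanalytic. In particular, the stabilizable linear systems with linear inequality constraints do not form a Borel set, or even an analytic set. This excludes every spectral test, and more generally every characterization by certificates whose validity is a Borel condition.
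\end{abstract}

\section{Introduction}
Difference inclusions $x_{k+1}\in H(x_k)$ with a convex process $H$ describe linear systems whose states and inputs are subject to conic constraints. Starting with the continuous-time result of \cite{AFO}, their controllability and stabilizability have been characterized through eigenvectors of a dual process. For \emph{strict} processes, that is, those defined everywhere, we refer to \cite{PD,Smirnov}. State constraints destroy strictness. A class of nonstrict processes was treated in \cite{KC}. Eising and Camlibel then used their theorem on eigenvectors in non-pointed cones \cite{ECeig} to obtain tests that contain the earlier discrete-time ones \cite{ECgeo}. These tests still assume a domain condition. The problem posed in \cite[Sec.~2]{ECgeo} is to characterize reachability, null-controllability and (exponential) stabilizability of arbitrary convex processes.

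Our main result, Theorem~\ref{thm:main}, shows that this problem has no Borel solution, and it identifies what takes the place of one. Consider a system of linear inequalities whose coefficients depend affinely on a parameter $\theta\in[0,1]$. Under the domain condition, the values of $\theta$ for which it is stabilizable form a finite union of intervals. Without the condition, \emph{every coanalytic set} occurs, already in dimension eleven. For null-controllability and exponential stabilizability no other sets occur, so the classification is complete. As a consequence, these properties cannot be expressed by countably many rank conditions, eigenvalue conditions and limits, nor by the existence of a Lyapunov function or any other witness that is checked by a Borel condition. We also give a version with rational data, and a version for reachability of semialgebraic processes.

Negative results on stability criteria have a long history. Arnold \cite{Arnold} showed that Lyapunov stability of a singular point is not algebraically solvable, and Kozyakin \cite{Kozyakin} showed the same for absolute stability of desynchronized systems. Stability is undecidable for saturated linear systems \cite{BBKT} and for linear model predictive control \cite{Lofberg}. Such results are compatible with exact criteria. For instance, global asymptotic stability of a continuous map is equivalent to the existence of a continuous Lyapunov function, whether or not one can be computed. Our theorem rules out criteria of that kind as well. Closer to our setting, the existence of an infinite trajectory of a rational polyhedral relation was recently shown to be decidable over the reals \cite{KOW}, while termination over the integers is $\Pi^0_2$-complete \cite{ZZG}. The properties studied here concern \emph{all} feasible real states, and for rational data they lie outside the arithmetical hierarchy.

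Several ingredients of the proof are known. Continuous piecewise affine maps can be realized as solutions of parametric convex programs \cite{BDN,HGL}, and \cite{Lofberg} realizes undecidable dynamics as the closed loop of a predictive controller. The simulation of stacks by piecewise affine maps is standard \cite{KCG}. That recurrence conditions lead to analytic sets is classical, see \cite{Harel}, and repeated finite simulations are also used in \cite{ZZG}. The difficulty here is that no controller is prescribed and that trajectories can be added. We deal with it by a budget variable, which leaves a single admissible trajectory from certain boundary states, and by an option to stop that cannot be exercised in part.

Section~\ref{sec:prelim} collects the notation and one lemma. Section~\ref{sec:main} derives the main results from the existence of a piecewise affine map with certain properties. Section~\ref{sec:verify} constructs that map.

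\section{Preliminaries}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $\cone(\calA)$ for the set of finite nonnegative combinations of points of $\calA$. Inequalities between vectors hold entrywise.

A \emph{convex process} is a set-valued map $H:\R^n\rightrightarrows\R^n$ whose graph $\gr(H)=\{(x,y)\mid y\in H(x)\}$ is a convex cone containing the origin. It is \emph{polyhedral} if
\begin{equation}\label{eq:poly}
H(x)=\{y\mid Px+Qy\geq0\}
\end{equation}
for some $P,Q\in\R^{m\times n}$, and \emph{rational} if $P$ and $Q$ can be taken rational. Thus \eqref{eq:poly} is the linear system $x_{k+1}=u_k$ with the constraint $Px_k+Qu_k\geq0$. The \emph{restriction} of $H$ to a subspace $\calW$ has graph $\gr(H)\cap(\calW\times\calW)$. A real number $\mu$ is an \emph{eigenvalue} of $H$ if $\mu x\in H(x)$ for some $x\neq0$.

A \emph{trajectory} is a sequence $(x_k)_{k\in\N}$ with $x_{k+1}\in H(x_k)$ for all $k$. Following \cite{ECgeo}, the \emph{feasible set} $\calF(H)$ consists of the initial states of trajectories. The sets $\calS(H)$, $\calS_{\rm e}(H)$ and $\calN(H)$ consist of the initial states of trajectories that, respectively, tend to zero, tend to zero exponentially, and are eventually zero. The \emph{reachable set} is $\calR(H)=\bigcup_kH^k(0)$. All of these are convex cones, and
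\[
\calN(H)\subseteq\calS_{\rm e}(H)\subseteq\calS(H)\subseteq\calF(H).
\]
The process is \emph{stabilizable}, \emph{exponentially stabilizable}, \emph{null-controllable} or \emph{reachable} if $\calF(H)$ is contained in $\calS(H)$, $\calS_{\rm e}(H)$, $\calN(H)$ or $\calR(H)$, respectively.

A family $(H_\theta)_{\theta\in[0,1]}$ of convex processes is \emph{closed} if $\{(\theta,x,y)\mid y\in H_\theta(x)\}$ is closed. It is \emph{uniformly bounded} if there is a $K$ such that $|x_k|\leq K|x_0|$ along all trajectories of all its members. A \emph{pencil} is a family of the form \eqref{eq:poly} with $P$ and $Q$ affine in $\theta$. Pencils are closed. The \emph{region} of a property is the set of $\theta$ for which $H_\theta$ has that property.

We need a few facts from descriptive set theory, all of which can be found in \cite[Sec.~14]{Kechris}. A subset of a Polish space $Y$ is \emph{analytic} if it is the projection of a Borel subset of $Y\times Y'$ for some Polish space $Y'$. Equivalently, it is the projection of a closed subset $E$ of $Y\times\N^\N$. A set is \emph{coanalytic} if its complement is analytic. Borel sets are both analytic and coanalytic, and continuous preimages of analytic sets are analytic. The interval $[0,1]$ contains coanalytic sets that are not analytic.

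A set $C\subseteq[0,1]$ is \emph{effectively coanalytic} (lightface $\Pi^1_1$, see \cite{Moschovakis}) if $[0,1]\setminus C$ is the projection of a set $E$ whose complement is a computably enumerable union of basic open sets. Here a basic open set is the product of a relatively open rational interval and the set of extensions of a finite sequence.

A map on a cube $X=[0,1]^\nu$ is \emph{piecewise affine} if it is continuous and $X$ can be subdivided into finitely many polytopes on each of which the map is affine. It is \emph{rational} if these data are rational. The next lemma is a form of the usual representation of such a map as a difference of convex maps, cf.\ \cite{HGL}.

\begin{lemma}\label{lem:dc}
Let $f:X\to X$ be rational piecewise affine. There is a rational convex piecewise affine function $\varphi:X\to[0,\infty)$ such that
\begin{equation}\label{eq:cost}
\ell(z,z'):=\varphi(z)+\|z'-f(z)\|
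\end{equation}
is convex on $X\times X$.
\end{lemma}

\begin{proof}
Take finitely many distinct rational hyperplanes $\{h_j=0\}$ such that $f$ is affine on each cell of their arrangement. Consider two cells with a common facet in $\{h_j=0\}$. By continuity, the gradient of a coordinate $f_i$ changes by a multiple of $\nabla h_j$ when we cross this facet in the direction of increasing $h_j$. Let the integer $\kappa$ bound the absolute values of these finitely many multiples, and put $\varphi=\kappa\sum_j|h_j|$. The gradient of $\varphi$ changes by $2\kappa\nabla h_j$. Hence $\varphi\pm f_i$ is convex along every segment that avoids the cells of codimension two, and by continuity it is convex on $X$. Finally, $\ell$ is the maximum of the convex functions $\varphi(z)\pm(f_i(z)-z_i')$.
\end{proof}

\section{Main results}\label{sec:main}
For a process that satisfies the domain condition of \cite{ECgeo}, stabilizability and exponential stabilizability coincide. By \cite[Thm.~4.4]{ECgeo}, they amount to a condition on the eigenvectors of a dual process with eigenvalues in $[1,\infty)$, together with stability of a linear map. For a pencil this is a first-order condition on $\theta$. By the Tarski--Seidenberg theorem, the region is then a finite union of points and intervals. We begin by recording how much of this regularity is guaranteed in general.

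\begin{proposition}\label{prop:upper}
For a closed family of convex processes, the regions of null-controllability, exponential stabilizability and reachability are coanalytic. If the family is uniformly bounded, then so is the region of stabilizability.
\end{proposition}

\begin{proof}
The set $\calA=\{(\theta,x)\mid x\in\calN(H_\theta)\}$ is a countable union of projections of closed subsets of finite-dimensional spaces. It is therefore $\sigma$-compact. The process $H_\theta$ fails to be null-controllable exactly when it has a trajectory with $(\theta,x_0)\notin\calA$. These pairs of a parameter and a trajectory form a Borel subset of $[0,1]\times(\R^n)^\N$. Its projection is the complement of the region, which is thus coanalytic.

The same argument applies to reachability. It applies to exponential stabilizability because, for every integer $i\geq2$, the pairs with $|x_k|\leq i(1-1/i)^k$ for all $k$ form a compact set.

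Now let the family be uniformly bounded. Then $H_\theta$ is stabilizable if and only if every feasible $x_0$ has a trajectory with $|x_j|\leq|x_0|/2$ for some $j$. Indeed, concatenating initial pieces of such trajectories gives one that tends to zero. The pairs $(\theta,x_0)$ with this property form a $\sigma$-compact set, and we conclude as before.
\end{proof}

Our aim is to prove the converse. The first step turns a piecewise affine map into a polyhedral convex process. Let $X=[0,1]^\nu$, let $f:X\to X$ be rational piecewise affine, and take $\varphi$ and $\ell$ from Lemma~\ref{lem:dc}. Let the integer $L\geq1$ be a Lipschitz constant of $f$ and $\varphi$ in the maximum norm. Put $\lambda=3L$ and
\[
V(z):=\sum_{k=0}^\infty\lambda^{-k-1}\varphi(f^k(z)).
\]
This is the discounted cost of following $f$. With so strong a discount, following $f$ is the only optimal policy.

\begin{lemma}\label{lem:value}
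The function $V$ is continuous and convex, and the following hold.
\begin{enumerate}[label=\roman*.,ref=\roman*]
\item\label{value:bellman} For all $z,z'\in X$, we have $\ell(z,z')+V(z')\geq\lambda V(z)+\tfrac12\|z'-f(z)\|$, with equality if $z'=f(z)$.
\item\label{value:split} Let $z=\sum_iw_iz_i$ be a convex combination with positive weights such that $V(z)=\sum_iw_iV(z_i)$. Then $f^k(z)=\sum_iw_if^k(z_i)$ for all $k\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_j$ be the sum of the first $j$ terms of the series, with $V_0=0$. The term with index $k$ has Lipschitz constant $3^{-k-1}$. Hence $V_j$ and $V$ have Lipschitz constant $\frac12$. Since $\lambda V_{j+1}=\varphi+V_j\circ f$, we obtain
\[
\ell(z,z')+V_j(z')\geq\lambda V_{j+1}(z)+\tfrac12\|z'-f(z)\|,
\]
with equality if $z'=f(z)$. Thus $\lambda V_{j+1}(z)=\min_{z'\in X}\big(\ell(z,z')+V_j(z')\big)$. By induction, every $V_j$ is convex. Letting $j\to\infty$ proves convexity of $V$ and (\ref{value:bellman}).

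For (\ref{value:split}), put $z'=\sum_iw_if(z_i)$. Convexity of $\ell$ and $V$ gives
\[
\lambda V(z)=\sum_iw_i\big(\ell(z_i,f(z_i))+V(f(z_i))\big)\geq\ell(z,z')+V(z')\geq\lambda V(z)+\tfrac12\|z'-f(z)\|.
\]
Equality must hold throughout. Therefore $z'=f(z)$ and $V(f(z))=\sum_iw_iV(f(z_i))$. The claim follows by induction on $k$.
\end{proof}

Next, let $Z\subseteq X$ be a finite union of rational polytopes consisting of fixed points of $f$. Let $X_1$ be a face of $X$ that is disjoint from $Z$. Fix an integer $T>\max V$. We use states $x=w(1,z,b)\in\R^{\nu+2}$, with a \emph{weight} $w\geq0$, a point $z\in X$ and a \emph{budget} $b\in[0,T]$. These states form a closed convex cone $\calD$. Define
\begin{align*}
\calG&:=\cone\big\{\big((1,z,b),(1,z',b')\big)\in\calD\times\calD\;\big|\;\ell(z,z')+b'\leq\lambda b\big\},\\
\calQ&:=\cone\big\{(1,z,b)\in\calD\;\big|\;z\in Z,\ \varphi(z)\leq(\lambda-1)b\big\}.
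\end{align*}
Since $\ell$ is convex, $\calG$ is generated by a single rational polytope. The cone $\calQ$ is generated by finitely many rational polytopes. By the Minkowski--Weyl theorem,
\begin{equation}\label{eq:H}
\gr(H):=\calG+(\calQ\times\{0\})
\end{equation}
defines a rational polyhedral convex process. In words, a step first discards a part of the state that lies in $\calQ$. It then moves the rest, paying for the move from the budget. The function $V$ does not appear in \eqref{eq:H}, but it describes the feasible set. Put
\[
\calK:=\{w(1,z,b)\in\calD\mid V(z)\leq b\}\qquad\text{and}\qquad\xi(z):=(1,z,V(z)).
\]

\begin{lemma}\label{lem:lift}
The process \eqref{eq:H} has the following properties.
\begin{enumerate}[label=\roman*.,ref=\roman*]
\item\label{lift:follow} If $(1,z,b)\in\calK$, then $\xi(f(z))\in H(1,z,b)$. If moreover $z\in Z$, then $0\in H(1,z,b)$.
\item\label{lift:feasible} $\calF(H)=\calK$.
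\item\label{lift:forced} If the orbit of $z$ visits $X_1$ infinitely often, then $(\xi(f^k(z)))_{k\in\N}$ is the only trajectory that starts at $\xi(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(\ref{lift:follow}): The first claim follows from $\ell(z,f(z))+V(f(z))=\lambda V(z)\leq\lambda b$. For the second, note that $V=\varphi/(\lambda-1)$ on fixed points. Hence $\calQ$ is generated by the points $(1,z,b)\in\calK$ with $z\in Z$.

(\ref{lift:feasible}): By (\ref{lift:follow}), we have $\calK\subseteq\calF(H)$. For $x=w(1,z,b)\in\calD$, define the \emph{surplus} $\gamma(x)=w(b-V(z))$. It is superadditive on $\calD$, as $V$ is convex, and it is nonnegative on $\calQ$. Let $y\in H(x)$, and write $x=\bar x+\tilde x$ with $(\bar x,y)\in\calG$ and $\tilde x\in\calQ$. We have $\bar x=w_0(1,z_0,b_0)$ and $y=w_0(1,z',b')$, where $\ell(z_0,z')+b'\leq\lambda b_0$. Lemma~\ref{lem:value}(\ref{value:bellman}) gives
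\begin{equation}\label{eq:surplus}
\gamma(y)+\tfrac12w_0\|z'-f(z_0)\|\leq\lambda\gamma(\bar x)\leq\lambda\big(\gamma(x)-\gamma(\tilde x)\big)\leq\lambda\gamma(x).
\end{equation}
A trajectory stays in $\calD$ and its weight does not increase, so its surplus is bounded. If $\gamma(x_0)<0$, then \eqref{eq:surplus} would give $\gamma(x_k)\leq\lambda^k\gamma(x_0)\to-\infty$. Therefore $x_0\in\calK$.

(\ref{lift:forced}): Let $x=\xi(z)$ and $y\in H(x)\cap\calK$. It suffices to show that $y=\xi(f(z))$. Since $\gamma(x)=0\leq\gamma(y)$, all inequalities in \eqref{eq:surplus} are equalities. In particular $\gamma(y)=\gamma(\bar x)=0$.

Suppose that $\tilde x\neq0$. Write $\tilde x=\sum_{i\geq1}w_i(1,z_i,b_i)$ with $w_i>0$, $z_i\in Z$ and $b_i\geq V(z_i)$. Add the term $\bar x=w_0(1,z_0,V(z_0))$ if it is nonzero. We obtain a convex combination $z=\sum_iw_iz_i$ with
\[
V(z)=\sum_iw_ib_i\geq\sum_iw_iV(z_i).
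\]
By convexity this is an equality, and Lemma~\ref{lem:value}(\ref{value:split}) applies. Choose $k$ with $f^k(z)\in X_1$. As $X_1$ is a face, it contains every $f^k(z_i)$. This is impossible, because $f^k(z_1)=z_1\in Z$.

Hence $\tilde x=0$ and $\bar x=x$. Equality in \eqref{eq:surplus} now gives $z'=f(z)$, and $\gamma(y)=0$ gives $b'=V(z')$.
\end{proof}

Part (\ref{lift:forced}) is the key point. An orbit may come arbitrarily close to $Z$, and still no part of its weight can be discarded. The process thus distinguishes entering $Z$ from approaching $Z$. The following proposition, which is proved in Section~\ref{sec:verify}, provides a map that exploits this distinction. Points of $X=[0,1]^{11}$ are written as $z=(\theta,\tau,\dots,q,e)$, and $X_1$ is the facet $\{q=1\}$.

\begin{proposition}\label{prop:map}
There are a rational piecewise affine map $f:X\to X$ and a finite union $Z\subseteq X$ of rational boxes such that
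\begin{enumerate}[label=(\alph*)]
\item\label{a} $Z$ consists of fixed points of $f$ and is disjoint from $X_1$,
\item\label{b} $f$ leaves the coordinates $\theta$ and $\tau$ unchanged,
\item\label{c} every orbit enters $Z$ or visits $X_1$ infinitely often, and every orbit that starts with $e>0$ enters $Z$, and
\item\label{d} for every coanalytic $C\subseteq[0,1]$ there is a $\tau\in[0,1]$ such that, for all $\theta\in[0,1]$, we have $\theta\in C$ if and only if all orbits with first coordinates $(\theta,\tau)$ enter $Z$.
\end{enumerate}
For an effectively coanalytic $C$, the parameter $\tau$ can be dispensed with. That is, there is such a pair $(f,Z)$, depending on $C$, that satisfies \ref{a} and \ref{c}, leaves $\theta$ unchanged, and is such that $\theta\in C$ if and only if all orbits with first coordinate $\theta$ enter $Z$.
\end{proposition}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
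There are matrices $P(\theta,\tau),Q(\theta,\tau)\in\R^{m\times11}$, affine in $(\theta,\tau)$ with rational coefficients and constant outside their first columns, such that the processes
\[
H_{\theta,\tau}(x)=\{y\mid P(\theta,\tau)x+Q(\theta,\tau)y\geq0\},\qquad\theta,\tau\in[0,1],
\]
have the following properties.
\begin{enumerate}
\item\label{main:1} For every coanalytic $C\subseteq[0,1]$ there is a $\tau$ such that, for all $\theta$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\theta\in C$.
\item $H_{\theta,\tau}$ is null-controllable.
\item $H_{\theta,\tau}$ is exponentially stabilizable.
\item $H_{\theta,\tau}$ is stabilizable.
\end{enumerate}
\item\label{main:2} The family is uniformly bounded. For all $\theta$ and $\tau$, the set of eigenvalues of $H_{\theta,\tau}$ is $[0,1]$. The feasible set is a closed pointed cone with nonempty interior, and its interior is contained in $\calN(H_{\theta,\tau})$.
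\end{enumerate}
\end{theorem}

\begin{proof}
Take $(f,Z)$ from Proposition~\ref{prop:map}, and let $H$ be the process \eqref{eq:H} on $\R^{13}$. Let $\calW_{\theta,\tau}$ be the subspace on which the second and third coordinates are $\theta$ and $\tau$ times the first. Define $H_{\theta,\tau}$ as the restriction of $H$ to $\calW_{\theta,\tau}$. Eliminating those two coordinates from the inequalities for $\gr(H)$ gives matrices of the stated form. By \ref{b}, the transitions in Lemma~\ref{lem:lift}(\ref{lift:follow}) preserve $\calW_{\theta,\tau}$. Together with Lemma~\ref{lem:lift}(\ref{lift:feasible}), this gives
\begin{equation}\label{eq:F}
\calF(H_{\theta,\tau})=\calK\cap\calW_{\theta,\tau}.
\end{equation}

To prove \ref{main:1}, take $\tau$ from \ref{d}. Let $\theta\in C$, and let $(1,z,b)$ belong to the cone \eqref{eq:F}. The orbit of $z$ enters $Z$. By Lemma~\ref{lem:lift}(\ref{lift:follow}), we can follow the states $\xi(f^k(z))$ until this happens and then jump to the origin. Thus (i) implies (ii). Clearly, (ii) implies (iii) and (iii) implies (iv). If $\theta\notin C$, then by \ref{c} and \ref{d} there is a $z$ with first coordinates $(\theta,\tau)$ whose orbit visits $X_1$ infinitely often. The state $\xi(z)$ is feasible, and by Lemma~\ref{lem:lift}(\ref{lift:forced}) its only trajectory has constant weight one. So (iv) implies (i).

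To prove \ref{main:2}, recall that the weight does not increase. On $\calD$ the weight is comparable to the norm. This gives uniform boundedness, and shows that all eigenvalues lie in $[0,1]$. By \ref{b} and \ref{c}, there is a $z\in Z$ with first coordinates $(\theta,\tau)$. Both $\xi(z)$ and $0$ are successors of $\xi(z)$, so every number in $[0,1]$ is an eigenvalue.

The cone \eqref{eq:F} is closed and pointed, and it has nonempty interior in $\calW_{\theta,\tau}$ since $T>\max V$. An interior point $(1,z,b)$ satisfies $b>V(z)$. Choose $z'\in X$ with $e>0$ that agrees with $f(z)$ in all other coordinates. If $z'$ is close enough to $f(z)$, then $\ell(z,z')+V(z')\leq\lambda b$, so that $\xi(z')$ is a successor of $(1,z,b)$. By \ref{c} the orbit of $z'$ enters $Z$, and we reach the origin as before.
\end{proof}

Combining Theorem~\ref{thm:main} with Proposition~\ref{prop:upper} gives the classification.

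\begin{corollary}\label{cor:class}
For a set $C\subseteq[0,1]$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $C$ is coanalytic.
\item $C$ is the null-controllability region of a pencil.
\item $C$ is the exponential stabilizability region of a pencil.
\item $C$ is the stabilizability region of a uniformly bounded pencil.
\end{enumerate}
The pencils can always be taken on $\R^{11}$, with a number of inequalities that does not depend on $C$.
\end{corollary}

Theorem~\ref{thm:main} also limits the form that any criterion can take.

\begin{corollary}\label{cor:nogo}
Let $m$ be as in Theorem~\ref{thm:main}. Let $\calP\subseteq\R^{m\times11}\times\R^{m\times11}$ be a set of pairs $(P,Q)$ that contains all pairs for which \eqref{eq:poly} is null-controllable, and only pairs for which it is stabilizable. Then $\calP$ is not analytic. In other words, there is no Borel relation $B$ between pairs and the points of a Polish space $Y$ such that
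\[
(P,Q)\in\calP\iff B(P,Q,\eta)\text{ holds for some }\eta\in Y.
\]
\end{corollary}

\begin{proof}
Take a coanalytic set $C$ that is not analytic, and the corresponding $\tau$. Then $C$ is the preimage of $\calP$ under the continuous map $\theta\mapsto(P(\theta,\tau),Q(\theta,\tau))$.
\end{proof}

Conditions on ranks, eigenvalues and eigenvectors of the process, its dual, their powers, or the faces of their graphs define semialgebraic sets of pairs. Countable combinations of such conditions define Borel sets. By Corollary~\ref{cor:nogo}, none of them characterizes stabilizability or null-controllability, however the hypotheses of \cite{ECeig} are relaxed. It does not help to ask in addition for a certificate $\eta$, such as a Lyapunov function or a feedback from a separable Banach space, if its validity is a Borel condition. Every sufficient condition for stabilizability of this kind misses a process that is even null-controllable.

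The examples are not degenerate in any obvious way. By part~\ref{main:2} of the theorem, they all have the same eigenvalues, their feasible cones are closed and pointed, and all interior states can be steered to the origin in finite time.

The parameter $\tau$ is irrational in general. For sets that have an effective description it is not needed.

\begin{theorem}\label{thm:rational}
Let $C\subseteq[0,1]$ be effectively coanalytic. There is a pencil $(H_\theta)$ on $\R^{12}$ with rational coefficients whose regions of null-controllability, exponential stabilizability and stabilizability are all equal to $C$. In particular, there is a rational pencil for which the set of integers $j\geq1$ such that $H_{1/j}$ is stabilizable is $\Pi^1_1$-complete.
\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:main}.\ref{main:1} with the last part of Proposition~\ref{prop:map}, restricting only the second coordinate. For the final claim take $C=\{1/j\mid j\in J\}$, where $J$ is a $\Pi^1_1$-complete set of positive integers.
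\end{proof}

\begin{example}
The transcendental numbers in $[0,1]$ form an arithmetical, and hence effectively coanalytic, set. There is thus a finite system of linear inequalities, with coefficients in $\mathbb Z+\mathbb Z\theta$, that is stabilizable for $\theta\in[0,1]$ exactly when $\theta$ is transcendental. In the same way, another such system is stabilizable exactly when $\theta$ is normal in base two.
\end{example}

Reachability is as complicated once curved constraints are allowed. The proof below lifts the states to a paraboloid, so that convex combinations do not create new ones. A similar device appears in \cite{Monniaux}.

\begin{theorem}\label{thm:reach}
A set $C\subseteq[0,1]$ is coanalytic if and only if it is the reachability region of a closed family of convex processes on $\R^{12}$ for which $\{(\theta,x,y)\mid y\in H_\theta(x)\}$ is semialgebraic.
\end{theorem}

\begin{proof}
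One direction is Proposition~\ref{prop:upper}. For the other, take $\tau$ from \ref{d}. Fixing the first two coordinates in $f$ and $Z$ gives a map $f_\theta$ on $[0,1]^9$ and a set $Z_\theta$. In $\R^{12}$, put $\iota(z)=(1,z,|z|^2,0)$ and $\eta=(0,\dots,0,1)$. Let the graph of $J_\theta$ be the convex cone generated by the pairs
\[
(\eta,\eta),\quad(\eta,\iota(z)),\quad(\iota(z),\iota(f_\theta(z)))\quad(z\in[0,1]^9),\qquad(\iota(z),0)\quad(z\in Z_\theta).
\]
Together with $\theta$, the generators form a compact semialgebraic set. In each generator, the first and last coordinates of the first component sum to one. By the theorems of Carath\'eodory and Tarski--Seidenberg, the family is closed and semialgebraic.

Put $H_\theta=J_\theta^{-1}$, so that $\calR(H_\theta)=\calN(J_\theta)$. The domain of $H_\theta$ lies in the cone generated by $\eta$ and the points $\iota(z)$. Each of these generators has the successor $\eta$ under $H_\theta$, so this cone equals $\calF(H_\theta)$. If $\theta\in C$, then all the generators belong to $\calN(J_\theta)$, and $H_\theta$ is reachable. If $\theta\notin C$, take an orbit of $f_\theta$ that avoids $Z_\theta$. Strict convexity of $|z|^2$ shows that $J_\theta(\iota(z))=\{\iota(f_\theta(z))\}$ for every point $z$ of this orbit. Such a state $\iota(z)$ is in $\calF(H_\theta)$ but not in $\calR(H_\theta)$.
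\end{proof}

We make no claim about reachability of polyhedral processes or about continuous time, and the dimensions have not been optimized. We also do not know whether uniform boundedness can be dropped from Corollary~\ref{cor:class}(iv).

\section{Verifying the assumptions}\label{sec:verify}
It remains to construct a pair $(f,Z)$ with the properties \ref{a}--\ref{d} of Proposition~\ref{prop:map}. We first describe a program with real registers, and then extend its transition map to the whole cube. Since \ref{d} concerns all orbits, the program has to behave correctly from every initial configuration.

All registers take values in $[0,1]$. A sequence of bits $\beta=(\beta_i)_{i\in\N}$ is stored as $\langle\beta\rangle=\sum_i2\beta_i3^{-i-1}$. For a register $v$, the operation $\pop(v)$ is defined as follows.
\begin{itemize}
\item If $v\in[0,\frac13]$, it returns $0$ and replaces $v$ by $3v$.
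\item If $v\in[\frac23,1]$, it returns $1$ and replaces $v$ by $3v-2$.
\item Otherwise, the program \emph{crashes}.
\end{itemize}
If $\pop$ can be applied to $v$ indefinitely and returns the bits $\beta$, then the initial value of $v$ was $\langle\beta\rangle$.

The operation $\wait(v)$ repeats $\pop(v)$ until it returns $1$. If $v\in3^{-j}[\frac23,1]$ for some $j\geq0$, it ends normally. If $v=0$, it goes on forever without changing anything, and we say that the program is \emph{idle}. In all other cases it crashes after finitely many steps.

The program has three read-only registers $\theta,\tau,\alpha$, six further registers $r,c,p,a,u,s$, and a Boolean flag. It consists of three lines.
\begin{enumerate}[label=\textbf{\arabic*.},ref=\arabic*]
\item\label{line1} Set $(r,c,p,a,u)\leftarrow(r/3,r/3,\tau,\alpha,\theta)$, raise the flag, and go to line~\ref{line2}.
\item\label{line2} Set $s\leftarrow c$ and perform $\wait(s)$. Then perform $\pop(c)$. If it returns $1$, go to line~\ref{line1}. Otherwise go to line~\ref{line3}.
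\item\label{line3} Perform $\pop(p)$ twice, and read the two bits as one of the four commands $\mathtt 0,\mathtt 1,\mathtt D,\#$. Execute this command and go to line~\ref{line2}.
\end{enumerate}
The commands act as follows.
\begin{itemize}
\item $\mathtt 0$ and $\mathtt 1$: perform $\pop(a)$, and lower the flag if the result differs from the command.
\item $\mathtt D$: perform $\wait(a)$, and let $d$ be the result of one more $\pop(a)$. Crash if $2u-d\notin[0,1]$. Otherwise set $u\leftarrow2u-d$ and lower the flag.
\item $\#$: crash if the flag is raised. Otherwise set $(a,u)\leftarrow(\alpha,\theta)$ and raise the flag.
\end{itemize}

We split the lines into elementary steps, namely assignments, single pops and tests. The position in the program, the flag and the bits read in the current line form a \emph{control state}, of which there are finitely many. Line~\ref{line1} is a single control state. A $\wait$ stays in the same control state as long as $\pop$ returns $0$. A \emph{configuration} consists of a control state and arbitrary values of the nine registers. A run, from any configuration, is \emph{live} if it never crashes and never becomes idle.

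Suppose that $\tau$ stores an infinite sequence of commands. We say that $\alpha$ \emph{passes at} $\theta$ if executing this entire sequence, starting with $a=\alpha$, $u=\theta$ and the flag raised, never crashes and never becomes idle.

\begin{lemma}\label{lem:live}
Every live run visits line~\ref{line1} infinitely often. If $\tau$ stores a sequence of commands, then a live run with parameters $(\theta,\tau)$ exists if and only if some $\alpha\in[0,1]$ passes at $\theta$.
\end{lemma}

\begin{proof}
In a live run every $\wait$ ends normally. From any point, the run therefore comes to the beginning of line~\ref{line2}. As $\wait(s)$ ends normally there, we have $c\in3^{-j}[\frac23,1]$ for some $j\geq0$. The run then executes exactly $j$ commands and goes to line~\ref{line1}. This proves the first claim.

After a visit to line~\ref{line1} we have $c=r$, and the $j$ commands just mentioned are the first $j$ commands of $\tau$. They are executed from $a=\alpha$, $u=\theta$ and a raised flag. The next visit divides $r$ by three, which increases $j$ by one. Hence arbitrarily long initial parts of the sequence are executed successfully, always with the same $\alpha$. Thus $\alpha$ passes at $\theta$. Conversely, if $\alpha$ passes at $\theta$, then the run that starts in line~\ref{line1} with $r=1$ is live.
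\end{proof}

Next, we write a given coanalytic set into $\tau$.

\begin{lemma}\label{lem:code}
For every coanalytic $C\subseteq[0,1]$ there is a sequence of commands such that, for all $\theta\in[0,1]$, some $\alpha$ passes at $\theta$ if and only if $\theta\notin C$. If $C$ is effectively coanalytic, the sequence can be taken computable.
\end{lemma}

\begin{proof}
Let $E\subseteq[0,1]\times\N^\N$ be a closed set with projection $[0,1]\setminus C$. Write its complement as a union of basic open sets $U_i$. For $\kappa\in\N^\N$ and $d\in\{0,1\}^\N$, define
\[
\beta(\kappa,d):=0^{\kappa_0}1d_0\,0^{\kappa_1}1d_1\cdots\qquad\text{and}\qquad\val(d):=\sum_id_i2^{-i-1}.
\]
Note that $\kappa$ and $d$ can be read off from $\beta(\kappa,d)$ from left to right. To a word
\[
v=0^{\kappa_0}1d_0\cdots0^{\kappa_{j-1}}1d_{j-1},\qquad j\geq1,
\]
we associate the set $B_v$ of pairs $(\val(d'),\kappa')$, where $d'$ extends $(d_0,\dots,d_{j-1})$ and $\kappa'$ extends $(\kappa_0,\dots,\kappa_{j-1})$. Let $W$ be the set of such words $v$ for which $B_v$ is contained in some $U_i$. Along the prefixes of $\beta(\kappa,d)$, the sets $B_v$ shrink to the point $(\val(d),\kappa)$. Therefore
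\begin{equation}\label{eq:W}
(\val(d),\kappa)\in E\iff\beta(\kappa,d)\text{ has no prefix in }W.
\end{equation}

Form a sequence of commands by concatenating an enumeration of the blocks $\mathtt D^j\#$ with $j\geq1$ and $v\#$ with $v\in W$. Each block is entered with $a=\alpha$, $u=\theta$ and the flag raised. All the blocks $\mathtt D^j\#$ succeed if and only if $\alpha=\langle\beta(\kappa,d)\rangle$ for some $\kappa$ and $d$ such that
\[
2^j\Big(\theta-\sum_{i<j}d_i2^{-i-1}\Big)\in[0,1]\qquad\text{for all }j.
\]
The last condition means that $\theta=\val(d)$. For such an $\alpha$, the block $v\#$ succeeds if and only if $v$ is not a prefix of $\beta(\kappa,d)$. By \eqref{eq:W}, some $\alpha$ passes at $\theta$ exactly when $(\theta,\kappa)\in E$ for some $\kappa$, that is, when $\theta\notin C$.

If the $U_i$ are computably enumerable, then so is $W$, and the blocks can be listed computably.
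\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:map}]
Label the control states by distinct rational numbers $q\in[0,1]$, giving line~\ref{line1} the label $q=1$. Configurations are then points of $[0,1]^{10}$. For each control state, the next step is defined on at most two disjoint closed rational boxes and is rational affine on each of them. The transition map $g$ of the program is thus defined on a finite union $G$ of disjoint closed rational boxes. In particular, it has an integer Lipschitz constant $L_g$ in the maximum norm. The idle configurations form a finite union $I$ of rational boxes. They are fixed points of $g$ and have $q<1$.

For $\zeta\in[0,1]^{10}$, put
\[
\delta(\zeta):=\min_{\omega\in G}\|\zeta-\omega\|\qquad\text{and}\qquad\tilde g_i(\zeta):=\min_{\omega\in G}\big(g_i(\omega)+L_g\|\zeta-\omega\|\big).
\]
Each of these functions is the minimum of finitely many values of parametric linear programs, so it is rational piecewise affine. The function $\tilde g_i$ is McShane's extension of $g_i$. It is nonnegative and agrees with $g_i$ on $G$. Define $f(\zeta,e)=(\zeta',e')$ on $X=[0,1]^{10}\times[0,1]$ by
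\begin{align*}
\zeta_i'&=\zeta_i&&\text{for }i=1,2,\\
\zeta_i'&=\min\{\tilde g_i(\zeta),1-e\}&&\text{for }i=3,\dots,10,\\
e'&=\min\{1,2e+\delta(\zeta)\}.
\end{align*}
This is a rational piecewise affine map from $X$ to $X$, and it satisfies \ref{b}. The box $Z_0=[0,1]^2\times\{0\}^8\times\{1\}$ consists of fixed points. Hence $Z:=Z_0\cup(I\times\{0\})$ satisfies \ref{a}.

If $\zeta\in G$, then $f(\zeta,0)=(g(\zeta),0)$. If $\zeta\notin G$ or $e>0$, then $e'>0$. In that case $e$ at least doubles in every further step until it equals one, and one step later the orbit is in $Z_0$. Consequently, the orbits that avoid $Z$ are exactly the live runs, with $e=0$ appended. Property \ref{c} now follows from Lemma~\ref{lem:live}. Property \ref{d} follows from Lemmas~\ref{lem:live} and~\ref{lem:code}, by letting $\tau$ store the sequence of commands.

Finally, let $C$ be effectively coanalytic. The sequence in Lemma~\ref{lem:code} is then computable. It is therefore printed by a machine with two counters that starts with both counters at zero and prints at most one command per instruction \cite{Minsky}. Replace the registers $\tau$ and $p$ by these two counters, storing the value $j$ as $3^{-j}$. An increment is a division by three. The operation $\pop$ tests for zero and decrements a positive counter. The state of the counter machine becomes part of the control state.

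Let line~\ref{line1} reset the counter machine. Let line~\ref{line3} carry out one of its instructions and execute the command that is printed, if there is one. The proof of Lemma~\ref{lem:live} is unchanged, except that $j$ now counts instructions of the counter machine. Define $f$ and $Z$ as above, with $\theta$ as the only coordinate that is kept fixed and with $Z_0=[0,1]\times\{0\}^9\times\{1\}$. This gives the last claim of the proposition.
\end{proof}

\end{document}
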